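# Scale Mixture Models with a Discretised Uniform Factor: Minimax Rates via the Riemann Zeta Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the distribution function of $Y$ from $n$ observations of $Y\eta$, where $\eta$ is uniform on $\{1,\dots,K\}$. For fixed $K$ the rate is parametric, whereas the limit $K\to\infty$ is the ill-posed multiplicative censoring model. We determine the minimax mean squared error up to constant factors, uniformly in $n$ and $K$. For $\beta$-Hölder distribution functions, $\beta\ge1$, with a given compact support in $(0,\infty)$, it is of order
$$\min\Big\{n^{-2\beta/(2\beta+1)},\ \frac1n\sqrt{\frac K{\log K}}\,(\log\log K)^{1/4}\Big\}.$$
The proof reduces the problem to the mean square of the Riemann zeta function over short intervals of the critical line. No unproved hypothesis on this function is used.

## 1 Introduction

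Let $X_1,\dots,X_n$ be independent copies of
$$X=Y\eta,$$
where $Y$ and $\eta$ are independent and positive. The distribution function $G$ of $\eta$ is known, and the distribution function $F$ of $Y$ is to be estimated.

If $\eta$ is uniform on $[0,1]$, this is the multiplicative censoring model of Vardi (1989); see also Brunel et al. (2016). Methods based on the Mellin transform $\mathcal M[G](z)=\mathbb E\eta^{z-1}$ were developed by Belomestny and Goldenshluger (2020) for densities, and by Brenner Miguel et al. (2021) and Johannes and Siebel (2026) for linear functionals. In the uniform case the transform decays along vertical lines, and the rates for $F(x)$ are slower than $1/n$.

Belomestny, Morozova and Panov (2022) observed that discrete laws behave differently. Their Mellin transforms stay away from zero on suitable vertical lines, and inversion along such a line gives the rate $1/n$. Their simulations contrast discrete mixing laws with the uniform one.

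However, the uniform law is a limit of discrete laws, so the constant in front of $1/n$ must blow up as the grid is refined. We ask how fast it does so, and how fine the grid can be before discreteness stops helping. Accordingly, from now on
$$\mathbb P\{\eta=k\}=1/K,\qquad k=1,\dots,K,\quad K\ge16.$$
Dividing $X$ by $K$ gives the censoring model with the factor rounded up to a multiple of $1/K$.

The inversion just mentioned has risk of order $K/n$ (Section 5). We show that the optimal constant is much smaller, namely of order
$$V_K:=\sqrt{K/m(K)},\qquad\text{where}\quad m(T):=\frac{\log T}{\sqrt{\log\log T}}.$$

To our knowledge, the joint dependence of the risk on $n$ and $K$ has not been studied. The closest works treat one fixed error law. Belomestny and Goldenshluger (2021) allow the transform of the error to have zeros. Johnstone and Raimondo (2004) found that the rates in boxcar deconvolution depend on Diophantine approximation. The arithmetic input here is of another kind. It is the connection between the zeta function and critical multiplicative chaos, see Harper (2019, 2020) and Saksman and Webb (2020).

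The rest of the paper has the following structure. Section 2 introduces the estimator. Section 3 bounds its variance by local mean squares of $\mathcal M[G]$ on the line $\operatorname{Re}z=1/2$, and describes their size. The main results are Theorems 4.1 and 4.2, and Section 5 discusses the resulting rates. The proofs form Appendix A.

## 2 Estimation procedure

Fix $1<x<b$, $\beta\ge1$ and $B>0$. Let $\mathcal F$ be the class of distribution functions with $F(1)=0$ and $F(b)=1$ whose restriction to $[1,b]$ has $\beta$-Hölder norm at most $B$. Here the norm is the maximum of the uniform norms of the derivatives of order less than $\beta$ and the $(\beta-\lceil\beta\rceil+1)$-Hölder constant of the last of them. Thus every $F\in\mathcal F$ has a density bounded by $B$, and for $\beta=1$ no further smoothness is required.

We assume that $B$ exceeds the norm of the uniform distribution function $F_0$ on $[1,b]$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $x,b,\beta,B$, but never on $n$ or $K$.

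Put $I=[0,\log b]$ and fix $\varepsilon>0$ with $[\log x-2\varepsilon,\log x+2\varepsilon]\subset I$. Define
$$A\nu(s)=\sum_{k\le K}k^{-1/2}\nu(s-\log k).$$
We regard $A$ as an operator from $L^2(I)$ to $L^2(\mathbb R)$, extending functions by zero. If $g$ is the density of $\log Y$, then the density of $\log X$ is
$$q(s)=K^{-1}e^{s/2}A\nu(s),\qquad \nu(t)=e^{-t/2}g(t).\tag{1}$$
With $\hat\nu(v)=\int e^{-ivt}\nu(t)\,dt$ we have $\widehat{A\nu}=Z_K\hat\nu$, where
$$Z_K(v):=\sum_{k\le K}k^{-1/2-iv}=K\,\mathcal M[G](1/2-iv).$$

We do not divide by $Z_K$, but use least squares on $I$. For $\phi\in L^2(I)$ put
$$\psi=A(A^*A)^{-1}\phi,\qquad \widehat F_\phi=\frac Kn\sum_{i=1}^nX_i^{-1/2}\psi(\log X_i).$$

**Lemma 2.1.** *We have $\|\nu\|_2\lesssim\|A\nu\|_2$ for $\nu\in L^2(I)$, so $\psi$ is well defined. For $F\in\mathcal F$,*
$$\mathbb E\widehat F_\phi=\int_I\phi(t)e^{-t/2}g(t)\,dt,\qquad \operatorname{Var}\widehat F_\phi\lesssim\frac Kn\,\mathcal V(\phi),\quad\text{where}\quad \mathcal V(\phi):=\sup_{0\ne\nu\in L^2(I)}\frac{\langle\phi,\nu\rangle^2}{\|A\nu\|_2^2}.$$

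*Proof.* See Appendix A.1. ∎

This duality is classical, see Donoho and Liu (1991). We use the following choices of $\phi$:
$$\phi_\infty(t)=e^{t/2}\,\mathbb I\{t\le\log x\},\qquad \phi_T(t)=e^{t/2}\int\mathbb I\{t\le\log x+y/T\}\,\kappa(y)\,dy,\quad T\ge1.$$
Here $\kappa$ is smooth, is supported in $[-\varepsilon,\varepsilon]$, has integral one, and has vanishing moments of orders $1,\dots,\lceil\beta\rceil$.

## 3 The Mellin transform on the critical line

By Theorem 4.11 of Titchmarsh (1986),
$$Z_K(v)=\zeta(1/2+iv)+\frac{K^{1/2-iv}}{1/2-iv}+O(K^{-1/2}),\qquad |v|\le\pi K.\tag{2}$$
The second term corresponds to the continuous uniform law, and the zeta function is the effect of rounding. Define the measure
$$\mu(dv)=\Big(|Z_K(v)|^2+1+\frac K{1+v^2}\Big)dv.$$
The next lemma shows that individual zeros of $Z_K$ are harmless, because only local averages enter the variance.

**Lemma 3.1.** *(i) For $\nu\in L^2(I)$ we have $\int|\hat\nu|^2d\mu\lesssim\|A\nu\|_2^2$.*

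*(ii) There is $\delta\in(0,1]$, depending only on $b$, such that with $J_j=[j\delta,(j+1)\delta]$,*
$$\mathcal V(\phi_\infty)\lesssim\sum_{j\in\mathbb Z}\frac1{(1+j^2)\,\mu(J_j)}.$$

*Proof.* See Appendix A.2. ∎

The typical size of these averages is bounded from above by Theorem 1 of Harper (2019), taken with exponent $1/2$. It states that for large $T$,
$$\frac1T\int_T^{2T}\Big(\int_{-1/2}^{1/2}|\zeta(1/2+it+ih)|^2dh\Big)^{1/2}dt\lesssim m(T)^{1/2}.\tag{3}$$
Arguin and Hamdan (2024) give another proof of the corresponding tail bound. We also need a bound from below, for the partial sums $Z_K$, with a tail exponent larger than $1/2$.

**Proposition 3.2.** *Fix $\delta\in(0,1]$. Let $T$ be large, let $T\le K\le T^2\log^2T$, and let $\tau$ be uniform on $[T,2T]$. Then for $1\le\lambda\le\log T$,*
$$\mathbb P\Big\{\int_0^\delta|Z_K(\tau+h)|^2dh\le\frac{m(T)}\lambda\Big\}\lesssim_\delta\lambda^{-4/7}.$$

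*Proof.* See Appendix A.3. ∎

**Remark 3.3.** The proof is a second moment argument with a barrier. This method comes from branching random walks (see Aïdékon and Shi, 2014). It was used for random Euler products by Harper (2020), and for the maximum of $\zeta$ by Arguin et al. (2023). The passage to the random model by Taylor expansion follows Harper (2019). We use an analytic barrier, which makes the comparison errors relative rather than absolute.

## 4 Main results

We begin with the risk of the proposed estimators.

**Theorem 4.1.** *For every $F\in\mathcal F$, the estimator $\widehat F_{\phi_\infty}$ is unbiased for $F(x)$, and*
$$\mathbb E\big(\widehat F_{\phi_\infty}-F(x)\big)^2\lesssim\frac{V_K}n,\qquad \mathbb E\big(\widehat F_{\phi_T}-F(x)\big)^2\lesssim T^{-2\beta}+\frac Tn\quad(T\ge1).$$

*Proof.* See Appendix A.4. ∎

No estimator does better than the best of these.

**Theorem 4.2.** *Uniformly in $n\ge1$ and $K\ge16$,*
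$$\inf_{\widehat F}\sup_{F\in\mathcal F}\mathbb E\big(\widehat F-F(x)\big)^2\asymp\min\Big\{n^{-2\beta/(2\beta+1)},\ \frac1n\sqrt{\frac K{\log K}}\,(\log\log K)^{1/4}\Big\},$$
*where the infimum is over all estimators.*

*Proof.* See Appendix A.5. ∎

## 5 Convergence rates

The two terms in Theorem 4.2 are of the same order when $K$ is of order
$$K_n=n^{2/(2\beta+1)}\frac{\log n}{\sqrt{\log\log n}}.$$

**1. Fine grids.** For $K\gtrsim K_n$ the rate is $n^{-2\beta/(2\beta+1)}$, as for a continuous uniform factor. Discreteness brings no gain.

**2. Coarse grids.** For $K\lesssim K_n$ the risk is of order $V_K/n$. Thus $n$ observations of $X$ are worth about $n/V_K$ observations of $Y$. The optimal estimator has no tuning parameter and does not depend on $\beta$.

The form of $V_K$ can be read from (2). At frequency $v$, the continuous part carries information of order $v^{-2}$. By (3) and Proposition 3.2, rounding typically carries information of order $m(v)/K$. These agree at $v\asymp V_K$.

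**3. Comparison with Mellin inversion.** For sufficiently negative $\operatorname{Re}z$ we have $1/\mathcal M[G](z)=K\sum_kc_kk^{z-1}$, where $c_k$ is the Möbius function for $k\le K$. On such a line, as the frequency cut-off tends to infinity, the estimator of Belomestny, Morozova and Panov (2022) tends almost surely to
$$\frac Kn\sum_{i=1}^n\sum_{k\le x}c_k\,\mathbb I\{kX_i\le x\}.$$
The inner sum is bounded, vanishes for $X_i>x$, and equals one for $x/2<X_i\le x$. Under $F_0$, both $\{X\le x\}$ and $\{x/2<X\le x\}$ have probability of order $1/K$. The risk is therefore of order $K/n$, which exceeds $V_K/n$ by the factor $\sqrt{K\,m(K)}$.

The compactness of the support in $(0,\infty)$ is used in Lemmas 2.1 and 3.1. We make no claim about laws whose support reaches zero.

## Appendix A. Proofs

### A.1 Proof of Lemma 2.1

Let $(c_k)$ be the Dirichlet inverse of $\mathbb I\{k\le K\}$. Since $A\nu$ vanishes on $(-\infty,0)$,
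$$\nu(t)=\sum_{k\le b}c_kk^{-1/2}A\nu(t-\log k),\qquad t\in I.$$
The numbers $c_k$, $k\le b$, do not depend on $K$ once $K\ge b$. Hence $\|\nu\|_2\lesssim\|A\nu\|_2$.

We have $A^*\psi=\phi$ and $\|\psi\|_2^2=\langle\phi,(A^*A)^{-1}\phi\rangle=\mathcal V(\phi)$. By (1), $\mathbb E\widehat F_\phi=\langle\psi,A\nu\rangle=\langle\phi,\nu\rangle$.

In $q(s)=K^{-1}\sum_kg(s-\log k)$ only the terms with $k\le e^s$ are non-zero, so $q(s)\le bBe^s/K$. Therefore
$$n\operatorname{Var}\widehat F_\phi\le K^2\int e^{-s}\psi^2q\,ds\le bBK\|\psi\|_2^2.\qquad∎$$

### A.2 Proof of Lemma 3.1

**1. Part (i).** The first two terms of $\mu$ are covered by Plancherel's theorem and Lemma 2.1. The third term is at most one for $|v|>\sqrt K$, so it remains to treat it for $|v|\le\sqrt K$.

Let $\nu_1$ be the convolution of $\nu$ with $\sqrt K\kappa_1(\sqrt K\,\cdot)$, where $\kappa_1$ is a smooth probability density on $[-1/2,1/2]$. Then $\nu_1$ is supported in $[-1,\log b+1]$, and
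$$\|A\nu_1\|_2\le\|A\nu\|_2,\qquad \|\nu_1\|_1+\|\nu_1'\|_1\lesssim\sqrt K\|\nu\|_2,\qquad |\hat\nu_1|\gtrsim|\hat\nu|\ \text{ on }[-\sqrt K,\sqrt K].$$
Put
$$U(s)=\int_0^Ky^{-1/2}\nu_1(s-\log y)\,dy,\qquad\text{so that}\qquad |\hat U(v)|^2=\frac{K|\hat\nu_1(v)|^2}{1/4+v^2}.$$

For $s\ge\log K-2$ only $y\asymp K$ contribute. The sum $A\nu_1(s)$ differs from the integral $U(s)$ by at most the total variation of the integrand, which is
$$\lesssim K^{-1/2}(\|\nu_1\|_1+\|\nu_1'\|_1)\lesssim\|\nu\|_2.$$
Both vanish for $s>\log K+\log b+1$. Hence $\int_{\log K-2}^\infty U^2\lesssim\|A\nu\|_2^2$.

For $s\le\log K-1$, the function $U(s)$ is a constant multiple of $e^{s/2}$. Its norm on $(-\infty,\log K-2]$ is thus bounded by a multiple of its norm on $[\log K-2,\log K-1]$. So $\|U\|_2\lesssim\|A\nu\|_2$, and (i) follows.

**2. Part (ii).** We use a weighted version of the Plancherel–Pólya sampling argument. Define $\omega$ by
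$$\frac1{\omega(v)}=\sum_j\frac1{\mu(J_j)(1+|v-j\delta|)^4}.$$
Then $\omega$ is bounded, $\omega\le16\mu(J_j)$ on $J_j$, and $\omega(v)\le(1+|v-v'|)^4\omega(v')$.

Since $\nu$ is supported in $I$, we have $\hat\nu'=\hat\nu*\gamma$ for a Schwartz function $\gamma$ depending only on $b$. Consequently $\int|\hat\nu'|^2\omega\le C_0\int|\hat\nu|^2\omega$, with $C_0$ independent of $\delta$ and $K$.

On $J_j$ we have $|\hat\nu|^2\le2\min_{J_j}|\hat\nu|^2+2\delta\int_{J_j}|\hat\nu'|^2$. Multiplying by $\omega$, integrating and summing over $j$, we get
$$\int|\hat\nu|^2\omega\le32\delta\int|\hat\nu|^2d\mu+32\delta^2C_0\int|\hat\nu|^2\omega.$$
Choose $\delta$ with $32\delta^2C_0\le1/2$. Then (i) gives $\int|\hat\nu|^2\omega\lesssim\|A\nu\|_2^2$.

By the Cauchy–Schwarz inequality, $\mathcal V(\phi_\infty)\lesssim\int|\hat\phi_\infty|^2/\omega$. It remains to insert the definition of $\omega$ and the bound
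$$|\hat\phi_\infty(v)|^2\lesssim(1+|v|)^{-2}\le(1+|j\delta|)^{-2}(1+|v-j\delta|)^2.\qquad∎$$

### A.3 Proof of Proposition 3.2

Constants may now depend on $\delta$, and $p$ denotes a prime. It suffices to treat large $\lambda$, and to prove the bound with the threshold $c\,m(T)/\lambda$ for some $c>0$. Put
$$\ell=\log\log T,\qquad\rho=\tfrac35\log\lambda,\qquad N=\lceil\ell-\rho\rceil,\qquad M=\lfloor\ell-\rho-15\log\ell\rfloor,$$
and $P=\exp(e^{\rho+M})$, $L=T^{1/20}$. Then $\rho\le3\ell/5$, $M\asymp\ell$, $e^{N-M}\asymp\ell^{15}$ and $\log P\le\ell^{-15}\log T$.

Split the primes into the blocks
$$\mathcal P_0=\{p:\log\log p\le\rho\},\qquad\mathcal P_j=\{p:\rho+j-1<\log\log p\le\rho+j\},\quad1\le j\le N.$$
The prime number theorem and partial summation give, for $j\ge1$ and $0<|t|\le2$,
$$\sum_{p\in\mathcal P_j}p^{-1}=1+O(e^{-\rho-j}),\qquad\Big|\sum_{p\in\mathcal P_j}p^{-1+it}\Big|\lesssim\frac{e^{-\rho-j}}{|t|}.\tag{4}$$

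We consider a completely multiplicative function $f$ in two models. In the *arithmetic model*, $f(k)=k^{-i\tau}$. In the *random model*, the $f(p)$ are independent and uniform on the unit circle. Define
$$\Pi_j(t)=\prod_{p\in\mathcal P_j}(1-f(p)p^{-1/2-it})^{-1},\qquad H_k=\Pi_{k+1}\cdots\Pi_N,$$
$$R=\log|\Pi_0|,\qquad S_j=\log|\Pi_1\cdots\Pi_j|,\qquad S_0=0.$$

Fix an even function $w$ with $0\le w\le1$, equal to one on $[-1/2,1/2]$ and supported in $[-1,1]$, such that
$$w(y)=\int\check w(u)e^{-iuy}du,\qquad|\check w(u)|\lesssim e^{-\sqrt{|u|}}.$$
A Gevrey cut-off of order $3/2$ has these properties. Put
$$D(h)=\sum_kw\Big(\frac{\log k}{\log L}\Big)f(k)k^{-1/2-ih},$$
and let $D^*$ be the same sum restricted to integers with no prime factor in $\mathcal P_0$.

We shall use the weights
$$\Phi=\Big(1+\sum_{j=1}^Mj^{32}e^{2(S_j-j)}\Big)^{-1},\qquad\theta=\frac1{e^{-2\rho/3}+e^{2R}},\qquad\theta_1=e^{2R}\theta\in(0,1).$$
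Let $Q$ be the expectation of $\Phi(h)|D^*(h)|^2$ in the random model; it does not depend on $h$. With $J=[\delta/3,2\delta/3]$, set
$$\Xi=\int_J\theta\Phi|D|^2dh-Q\int_J\theta_1\,dh,\qquad Q_0=e^N/\sqrt\ell.$$

The plan is to show that $Q\gtrsim Q_0$, that $\Xi$ is small compared with $Q_0$, and that $\int_J\theta_1\gtrsim1$. Steps 1–4 concern the random model, and Steps 5–7 pass to the arithmetic one.

**1. Decorrelation.** Let $0\le k\le M$. Call a variable $U$ *$k$-regular at $h$* if $U=e^\Gamma$, where:

- $\Gamma$ is a smooth complex function of the real and imaginary parts of $\log\Pi_j(t_a)$, for $k<j\le N$ and $a=1,2,3$;
- its first and second partial derivatives are bounded by an absolute constant;
- the points satisfy $|t_a-h|\le e^{-\rho-M}/10$.

Then $\overline U$ and $|U|$ are also $k$-regular at $h$. We claim that if $U$ and $U'$ are $k$-regular at $h$ and $h'$, and $e^{-\rho-k}\le|h-h'|\le1$, then
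$$|\mathbb EUU'-\mathbb EU\,\mathbb EU'|\lesssim\epsilon\,\mathbb E|U|\,\mathbb E|U'|,\qquad\epsilon:=\frac{e^{-\rho-k}}{|h-h'|}.\tag{5}$$

Independently for each $p$, let $f'(p)$ equal $f(p)$ with probability $y$, and be an independent copy otherwise. Put
$$\varphi(y)=\mathbb E\,U(f)U'(f'),\qquad\varphi_*(y)=\mathbb E|U(f)U'(f')|.$$
Then $\varphi'(y)=\sum_p\mathbb E\,C_p$, where $C_p=\mathbb E_z[U(z)U'(z)]-\mathbb E_zU(z)\,\mathbb E_zU'(z)$. Here $U(z)$ and $U'(z)$ are obtained by setting the value at $p$ equal to $z$, and $z$ is uniform on the circle.

Let $p\in\mathcal P_j$, and let $U^\circ=U(1+O(p^{-1/2}))$ be the value of $U$ with the factor at $p$ deleted. Taylor's formula gives
$$U(z)=U^\circ\Big(1+p^{-1/2}\sum_a\big(\gamma_{ja}p^{-it_a}z+\tilde\gamma_{ja}p^{it_a}\bar z\big)+O(1/p)\Big).$$
The coefficients $\gamma_{ja},\tilde\gamma_{ja}$ are the Wirtinger derivatives of $\Gamma$. We may evaluate them at $f$ itself, since deleting $p$ changes them by $O(p^{-1/2})$. They are then bounded and the same for all $p\in\mathcal P_j$. Hence
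$$C_p=UU'\Big(\frac1p\sum_{a,a'}\big(\gamma_{ja}\tilde\gamma'_{ja'}p^{-i(t_a-t'_{a'})}+\tilde\gamma_{ja}\gamma'_{ja'}p^{i(t_a-t'_{a'})}\big)+O(p^{-3/2})\Big).$$

Summing over each block by (4), we obtain $|\varphi'|\lesssim\epsilon\varphi_*$. The same argument for $|U|$ and $|U'|$ gives $|\varphi_*'|\lesssim\epsilon\varphi_*$. As $\epsilon\le1$, Grönwall's inequality yields $\varphi_*\lesssim\varphi_*(0)$, and (5) follows.

**2. The cost of the barrier.** For $0\le k\le M$ put
$$\Phi_k=\Big(1+\sum_{k<j\le M}e^{2(S_j-S_k-j+k)}\Big)^{-1/2}.$$
We claim that, for $|t-h|\le e^{-\rho-M}$,
$$\mathbb E\big[|H_k(t)|^2\Phi_k(h)\big]\lesssim\frac{e^{N-k}}{\sqrt{M-k+1}},\qquad\mathbb E\big[e^{2S_M(h)}\Phi(h)\big]\gtrsim\frac{e^M}{\sqrt M}.\tag{6}$$

Tilt the probability by $|H_k(t)|^2$, whose mean is $\asymp e^{N-k}$. For the second claim, tilt by $e^{2S_M(h)}$ and take $k=0$, $t=h$.

The $f(p)$ remain independent, and $z=f(p)p^{-it}$ has the Poisson density $(1-1/p)|1-zp^{-1/2}|^{-2}$. Thus $\xi_p=-\log|1-f(p)p^{-1/2-ih}|$ satisfies
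$$|\xi_p|\lesssim p^{-1/2},\qquad\mathbb E\xi_p=\frac{\cos((t-h)\log p)}p+O(p^{-2}),\qquad\mathbb E\xi_p^2=\frac1{2p}+O(p^{-3/2}).$$

As a function of a single summand $\xi_p=y$, each of $\Phi$ and $\Phi_k$ is a function $\Psi$ with
$$|\Psi^{(i)}(y)|\lesssim\Psi(y)\le e^{2|y|}\Psi(0),\qquad i\le3.$$
Following Lindeberg, replace $\xi_p$ by a Gaussian variable with mean $\cos((t-h)\log p)/p$ and variance $1/(2p)$. This multiplies the expectation by $1+O(p^{-3/2})$. Changing the variance of block $j$ to exactly $1/2$ then costs a factor $1+O(e^{-\rho-j})$, by (4).

The mean of $S_j-S_k$ is now $j-k+O(1)$ for $j\le M$, because $(t-h)^2\sum_{p\le P}(\log p)^2/p\lesssim1$. Therefore, at the cost of a bounded factor, we may replace $S_j-S_k-j+k$ by $W_{j-k}$, where $W$ is a random walk with $\mathcal N(0,1/2)$ steps.

Let $W_r^*=\max_{0\le i\le r}W_i$. We use the standard estimates (Kozlov, 1976; Aïdékon and Shi, 2014, Section 2), valid for $y\ge0$ and $r\ge1$:
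$$\mathbb P\{W_r^*\le y\}\lesssim\frac{1+y}{\sqrt r},\qquad\mathbb P\{W^*_r\le0\}\gtrsim\frac1{\sqrt r},\qquad\mathbb P\{W_r^*\le0,\ W_r\ge-y\}\lesssim\frac{(1+y)^2}{r^{3/2}}.$$
The first claim in (6) follows, since the Gaussian version of $\Phi_k$ is at most $\exp(-W^*_{M-k})$.

For the second claim, the Markov property shows that the probability that $W_M^*\le0$ and $W_j\ge-17\log j$ for some $j\in[j_0,M]$ is
$$\lesssim\sum_{j=j_0}^M\frac{(\log j)^3}{j^{3/2}\sqrt{M-j+1}}\lesssim\frac{j_0^{-1/3}}{\sqrt M}.$$
Take $j_0$ to be a large constant. Then, with probability $\gtrsim M^{-1/2}$, we have $\sum_jj^{32}e^{2W_j}\le j_0^{33}+2$. This proves (6).

**3. The bound $Q\gtrsim Q_0$.** Write the integers in $D^*$ as $k_1k_2$, where the prime factors of $k_1$ lie in $\mathcal P_1\cup\dots\cup\mathcal P_M$ and those of $k_2$ exceed $P$. By orthogonality,
$$Q\ge\sum_{k_2\le L^{1/4}}\frac1{k_2}\,\mathbb E\Big[\Phi(h)\Big|\sum_{k_1}w\Big(\frac{\log k_1k_2}{\log L}\Big)f(k_1)k_1^{-1/2-ih}\Big|^2\Big].$$
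The mean square distance between the inner sum and $(\Pi_1\cdots\Pi_M)(h)$ is at most
$$\sum_{k_1>L^{1/4}}\frac1{k_1}\le L^{-1/(4\log P)}\prod_{p\le P}\big(1-p^{-1+1/\log P}\big)^{-1}\lesssim e^{-\ell^{15}/80}\log P=o(1).$$
By (6), each expectation is therefore $\gtrsim e^M/\sqrt\ell$. Finally,
$$\sum_{k_2\le L^{1/4}}\frac1{k_2}\ge\prod_{p\le P}\Big(1-\frac1p\Big)\sum_{k\le L^{1/4}}\frac1k\gtrsim e^{N-M}.$$

**4. The second moment of $\Xi$.** We prove that
$$\mathbb E\,\Xi^2\lesssim\rho e^{-\rho}Q_0^2.\tag{7}$$
For $u=(u_1,u_2)$ write $h_i=h+u_i/\log L$, and put
$$\mathcal A_u(h)=\theta(h)\Pi_0(h_1)\overline{\Pi_0(h_2)},\qquad\mathcal B_u(h)=\Phi(h)H_0(h_1)\overline{H_0(h_2)},\qquad Q_u=\mathbb E\mathcal B_u(h).$$
The processes $\mathcal A_u$ and $\mathcal B_u$ are independent, and $Q_u$ does not depend on $h$. Since $D(h)=\int\check w(u_1)(\Pi_0H_0)(h_1)\,du_1$, and similarly for $D^*$, we have $\Xi=\iint\check w(u_1)\check w(u_2)\Xi_u\,du$ with
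$$\Xi_u=\int_J\mathcal A_u(\mathcal B_u-Q_u)\,dh+Q_u\int_J(\mathcal A_u-\theta_1)\,dh.$$

Hölder's inequality gives $\mathbb E|\Xi_u|^2\le e^{O(\ell)}$ for every $u$. By the decay of $\check w$, it thus suffices to prove (7) for $\Xi_u$ with $|u_1|,|u_2|\le\ell^3$. For such $u$ we have $|h_i-h|\le e^{-\rho-M}/10$. Also $\Phi\le\Phi_0$, so (6) gives $\mathbb E|\mathcal B_u|\lesssim Q_0$.

*Small primes.* We can write $\mathcal A_u=\theta_1e^\Delta$, where $\Delta$ is a sum over $p\in\mathcal P_0$ of independent centred terms, each bounded by $C\ell^3e^{-\ell}p^{-1/2}\log p$. So $\Delta$ is sub-Gaussian with parameter $O(\ell^3e^{\rho-\ell})$. As $\rho\le3\ell/5$,
$$\mathbb E|\mathcal A_u-\theta_1|^2\lesssim\ell^6e^{2\rho-2\ell}\lesssim e^{-\rho}.$$
In particular $\mathbb E|\mathcal A_u|^2\lesssim1$, and therefore
$$\mathbb E|\Xi_u|^2\lesssim\iint_{J^2}\big|\operatorname{Cov}(\mathcal B_u(h),\mathcal B_u(h'))\big|\,dh\,dh'+e^{-\rho}Q_0^2.$$

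*Distant pairs.* The variable $\mathcal B_u(h)$ is $0$-regular at $h$. By (5), the pairs with $|h-h'|\ge e^{-\rho}$ contribute $O(\rho e^{-\rho}Q_0^2)$.

*Close pairs.* The remaining pairs have measure $O(e^{-\rho})$, so it suffices to bound the integral of $\mathbb E|\mathcal B_u(h)\mathcal B_u(h')|$ over them. For $1\le k\le M$ we have $\Phi\le\Phi^{1/2}\le k^{-16}e^{k-S_k}\Phi_k$. Hence
$$|\mathcal B_u(h)|\le k^{-16}e^k\cdot e^{S_k(h_1)+S_k(h_2)-S_k(h)}\cdot U_k(h),\qquad U_k(h):=\Phi_k(h)|H_k(h_1)H_k(h_2)|.$$
The middle factor depends only on the first $k$ blocks. Its second moment is
$$\lesssim\exp\Big(\sum_{p\in\mathcal P_1\cup\dots\cup\mathcal P_k}\frac{|p^{-ih_1}+p^{-ih_2}-p^{-ih}|^2}p\Big)\lesssim e^k,$$
because $|h_i-h|\sum_{p\le P}(\log p)/p\lesssim1$. By independence and the Cauchy–Schwarz inequality,
$$\mathbb E|\mathcal B_u(h)\mathcal B_u(h')|\lesssim k^{-32}e^{3k}\,\mathbb E\,U_k(h)U_k(h').\tag{8}$$

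Suppose that $e^{-\rho-k}\le|h-h'|<e^{-\rho-k+1}$ with $1\le k\le M$. The variable $U_k(h)$ is $k$-regular at $h$. By (5) and (6), the last expectation in (8) is $\lesssim e^{2(N-k)}/(M-k+1)$. All such pairs contribute
$$\lesssim e^{-\rho}e^{2N}\sum_{k=1}^M\frac{k^{-32}}{M-k+1}\lesssim e^{-\rho}Q_0^2.$$

If $|h-h'|<e^{-\rho-M}$, use (8) with $k=M$, together with $\mathbb E|H_M|^4\lesssim e^{4(N-M)}$. These pairs contribute
$$\lesssim e^{-\rho}e^{2N}M^{-32}e^{2(N-M)}\lesssim e^{-\rho}e^{2N}\ell^{-2}.$$
This proves (7).

**5. Transfer to the arithmetic model.** Call a polynomial $\sum c_{k,k'}f(k)\overline{f(k')}$ *short* if $k,k'\le T^{1/4}$ and $\sum|c_{k,k'}|\le T^{1/4}$. Termwise integration in $\tau$ shows that its expectations in the two models differ by $O(T^{-1/2})$.

Expanding the square, $\Xi^2$ is an integral over $J^2$ of terms $\Psi(\xi)\mathcal D$, where:

- $\xi\in\mathbb R^d$, with $d=2M+2$, lists the values of $R,S_1,\dots,S_M$ at $h$ and $h'$;
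- $\Psi$ is holomorphic and bounded by $e^{O(\ell)}$ on $\{\max_i|\operatorname{Im}\xi_i|<1/2\}$;
- $\mathcal D$ is one of $1$, $|D(h)|^2$, $|D(h')|^2$ and $|D(h)D(h')|^2$.

The polynomial $\mathcal D^2$ is short, so its mean is $e^{O(\ell)}$ in both models. It therefore suffices to approximate $\Psi(\xi)$ in $L^2$, in both models and within $e^{-c\ell^3}$, by one polynomial whose indices and coefficient sum are $T^{o(1)}$. We do this in three stages.

First, truncate the logarithms of the Euler factors at the powers $p^a$ with $a\le\ell^3$. This changes $\Psi(\xi)$ by at most $e^{O(\ell)}2^{-\ell^3/2}$. Each $\xi_i$ becomes a real polynomial with indices at most $P^{\ell^3}$ and coefficient sum $O(P)$. In the random model, Khintchine's inequality gives $\|\xi_i\|_{2r}\lesssim\sqrt{r\ell}+\ell$.

Second, put $\Lambda=\ell^3$. By Cauchy's estimates and Jackson's theorem, a function that is holomorphic and bounded by one in $|\operatorname{Im}z|<1/2$ lies within $O(e^{-c\Lambda})$, on the real line, of a function of exponential type $\Lambda$. The de la Vallée Poussin operator reproduces such functions and has norm at most $3$. Applying it in each variable gives a function $\Psi_\Lambda$ of type $2\Lambda$ in each variable, with $|\Psi-\Psi_\Lambda|\le e^{O(\ell)-c\Lambda}$ on $\mathbb R^d$.

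Third, replace $\Psi_\Lambda$ by its Taylor polynomial at zero of degree less than $r=\lceil\ell^{11}\rceil$. By Bernstein's inequality, the remainder is at most
$$e^{O(\ell)}\frac{(2\Lambda\sqrt d\,|\xi|)^r}{r!},$$
where $|\xi|$ is the Euclidean norm. Since $P^{2r\ell^3}=T^{o(1)}$, both the Taylor polynomial and $|\xi|^{2r}$ have indices and coefficient sums $T^{o(1)}$. So in either model the $L^2$ norm of the remainder is at most $e^{O(\ell)}(C\ell^5/\sqrt r)^r\le e^{-\ell^3}$.

Thus the two expectations of $\Xi^2$ differ by $O(e^{-\ell^2})$, and (7) holds in the arithmetic model too.

**6. The weight $\theta_1$.** We now work in the arithmetic model. Write $R=R_1+R_2$, where $R_1(h)=\operatorname{Re}\sum_{p\in\mathcal P_0}f(p)p^{-1/2-ih}$. Then $|R_2|\lesssim\rho$. Since $|\int_Jp^{-iah}dh|\le2/\log p$ for $a\ge1$, we also have $|\int_JR_2|\lesssim1$.

Take $r=\lceil\rho\rceil$. The $2r$-th powers of $R_1(h)$ and of $\int_JR_1$ are short. Khintchine's inequality therefore gives
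$$\|R(h)\|_{2r}\lesssim\rho,\qquad\Big\|\int_JR\Big\|_{2r}\lesssim\sqrt\rho.$$
By the inequalities of Minkowski and Markov, outside an event of probability $O(e^{-\rho})$,
$$\frac1{|J|}\int_J\Big(R+\frac\rho3\Big)dh\ge\frac\rho6,\qquad\int_J\Big(R+\frac\rho3\Big)^2dh\lesssim\rho^2.$$
By the Cauchy–Schwarz inequality, the set $\{h\in J:R(h)>-\rho/3\}$ then has measure $\gtrsim1$. On this set $\theta_1\ge1/2$. Hence $\int_J\theta_1\gtrsim1$.

**7. Conclusion.** Combine Steps 3 and 6 with (7) and Chebyshev's inequality. Outside an event of probability $O(\rho e^{-\rho})=O(\lambda^{-4/7})$, we get $\int_J\theta\Phi|D|^2\gtrsim Q_0$. As $\theta\Phi\le e^{2\rho/3}$, this gives
$$\int_J|D|^2dh\gtrsim\frac{e^{\ell-5\rho/3}}{\sqrt\ell}=\frac{m(T)}\lambda.\tag{9}$$

Since $L\le K$, we have $D(h)=\int\check w(u)Z_K(\tau+h+u/\log L)\,du$. Therefore
$$\int_J|D|^2dh\lesssim\int_0^\delta|Z_K(\tau+h)|^2dh+\int_{|u|>(\delta/3)\log L}|\check w(u)|\int_J|Z_K(\tau+h+u/\log L)|^2dh\,du.$$
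For $|u|\le T/4$, the inner integral has mean $O(\log^2T)$, by (2) and the classical mean square estimate for $\zeta$. For larger $|u|$ we use $|Z_K|^2\le4K$. So the last term has mean $O(\log^{-2}T)$, and it exceeds $1/\log T$ with probability $O(1/\log T)=O(1/\lambda)$.

Since $m(T)/\lambda\ge\ell^{-1/2}$, the proposition follows from (9). ∎

### A.4 Proof of Theorem 4.1

**1. The estimator $\widehat F_{\phi_\infty}$.** It is unbiased by Lemma 2.1, and we must show that $\mathcal V(\phi_\infty)\lesssim V_K/K$. For bounded $K$ this follows from Lemma 2.1, so let $K$ be large.

Put $\mathcal Z(\tau)=\int_0^{\delta/2}|Z_K(\tau+h)|^2dh$. If $\tau$ lies in the left half of $J_j$, then $\mu(J_j)\gtrsim1+K/(1+\tau^2)+\mathcal Z(\tau)$. As $\mu$ is symmetric, Lemma 3.1(ii) gives
$$\mathcal V(\phi_\infty)\lesssim\int_0^\infty\frac{d\tau}{K+(1+\tau^2)(1+\mathcal Z(\tau))}.$$
Each of the ranges $\tau\le V_K$ and $\tau\ge K/V_K$ contributes at most $V_K/K$.

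Cover the remaining range by the intervals $[T,2T]$ with $T=2^iV_K\le K/V_K$, $i\ge0$. Write $m=m(K)$, so that $m(T)\asymp m$ and $K/T^2=4^{-i}m$. Proposition 3.2 applies, with $\delta/2$ in place of $\delta$. Put $\lambda_i=\min(4^i,m)$. The interval $[T,2T]$ contributes
$$\lesssim\frac1T\,\mathbb E\,\frac1{m/\lambda_i+\mathcal Z(\tau)}\lesssim\frac1{Tm}\Big(1+\int_1^{\lambda_i}\lambda^{-4/7}d\lambda\Big)\lesssim\frac{2^{6i/7}}{Tm}=2^{-i/7}\,\frac{V_K}K.$$
Summing over $i$ gives the claim.

**2. The estimator $\widehat F_{\phi_T}$.** Its mean is $\int F(xe^{y/T})\kappa(y)\,dy=F(x)+O(T^{-\beta})$.

Extend $\phi_T$ to $\mathbb R$ by its defining formula, and multiply it by a fixed smooth cut-off equal to one on $I$. The resulting function $\phi$ satisfies $\int(1+v^2)|\hat\phi|^2\lesssim T$. By Lemma 3.1(i) and the Cauchy–Schwarz inequality, $\mathcal V(\phi_T)\lesssim T/K$. Lemma 2.1 completes the proof. ∎

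### A.5 Proof of Theorem 4.2

The upper bound follows from Theorem 4.1, using either $\phi_\infty$ or $\phi_T$ with $T=n^{1/(2\beta+1)}$. For the lower bound, put
$$T=\min\{n^{1/(2\beta+1)},V_K\}\ge1.$$
We must show that the minimax risk is $\gtrsim T/n$.

**1. Frequencies that carry little information.** We claim that there is a set $\mathcal J$ of integers in $[T,2T]$, with $|\mathcal J|\asymp T$, such that
$$\mathcal I_j:=\int\frac{|Z_K(v)|^2}{(1+|v-j|)^6}\,dv\lesssim\frac K{T^2},\qquad j\in\mathcal J.\tag{10}$$
For bounded $T$ this follows from $|Z_K|^2\le4K$, so let $T$ be large.

We use the trivial bound when $|v-j|>T/2$, and (2) otherwise. For integers $j\in[T,2T]$ this gives
$$\mathcal I_j^{1/2}\lesssim\frac{\sqrt K}T+\sum_{|r|\le T/2+1}\frac1{(1+|r|)^3}\Big(\int_{j+r-1/2}^{j+r+1/2}|\zeta(1/2+iv)|^2dv\Big)^{1/2}.$$
An interval $[k-1/2,k+1/2]$ is contained in $[t-1,t+1]$ whenever $|t-k|\le1/2$. So (3) shows that the average of $\mathcal I_j^{1/2}$ over $j$ is $\lesssim\sqrt K/T+m(T)^{1/2}$. Moreover,
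$$m(T)\lesssim m(K)=K/V_K^2\le K/T^2.$$
Markov's inequality now gives (10).

**2. Two hypotheses.** Let $\chi$ be smooth and supported in $[-\varepsilon,\varepsilon]$, with $\chi(0)=1$. Put $t_0=\log x$. For a small constant $c>0$ define
$$F_1(e^t)=F_0(e^t)+\Delta(t),\qquad\Delta(t)=\frac c{\sqrt{nT}}\,\chi(t-t_0)\sum_{j\in\mathcal J}\cos\big(j(t-t_0)\big).$$
Both $\|\Delta'\|_\infty$ and the $\beta$-Hölder norm of $\Delta$ are $\lesssim cT^{\beta+1/2}/\sqrt n\le c$. Hence $F_1\in\mathcal F$ for small $c$. Also
$$F_1(x)-F_0(x)=\frac{c|\mathcal J|}{\sqrt{nT}}\gtrsim c\sqrt{T/n}.\tag{11}$$

Let $q_0$ and $q_1$ be the corresponding densities of $\log X$. By (1), $q_1-q_0=K^{-1}e^{s/2}A\nu$ with $\nu=e^{-t/2}\Delta'$. As $\chi$ is smooth,
$$|\hat\nu(v)|\lesssim c\sqrt{T/n}\sum_{j\in\mathcal J\cup(-\mathcal J)}(1+|v-j|)^{-6}.$$
The Cauchy–Schwarz inequality and (10) give
$$\|A\nu\|_2^2\lesssim\frac{c^2T}n\sum_{j\in\mathcal J}\mathcal I_j\lesssim\frac{c^2K}n.$$

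If $A\nu(s)\ne0$, then $|s-\log k-t_0|\le\varepsilon$ for some $k\le K$. For every integer $k'\in[ke^{-\varepsilon},k]$ we then have $s-\log k'\in I$. There are $\gtrsim k\asymp e^s$ such integers, so $q_0(s)\gtrsim e^s/K$. Consequently,
$$\int\frac{(q_1-q_0)^2}{q_0}\,ds\lesssim\frac{\|A\nu\|_2^2}K\lesssim\frac{c^2}n.$$
The $\chi^2$-divergence between the laws of the two samples is thus bounded. By (11) and the two-point method (Tsybakov, 2009, Theorem 2.2), every estimator has risk $\gtrsim T/n$ at $F_0$ or at $F_1$. ∎
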